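# Smooth Merit Functions for Generalized Complementarity Problems with the Uniform P-Property: A Construction and Two Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima reformulated the generalized complementarity problem as the minimization of a merit function that is once but not twice differentiable. Their result on its Hessian needs strict complementarity. We determine how far this can be improved for continuously differentiable, $L$-Lipschitz data satisfying their uniform P-condition with modulus $\rho$. Given an upper bound on $L^2/\rho$, we construct a square system that is as smooth as the data and has a nonsingular Jacobian at the solution, even if the solution is degenerate. It uses only function values and no additional variables. Its sum of squares has no other stationary point, provides global error bounds and, for $C^2$ data, has a positive definite Hessian at the solution. Two obstructions complement the construction. First, some such bound is necessary: if a locally defined merit function is twice differentiable and has no spurious stationary points for all smooth Lipschitz uniform P-functions, then its Hessian vanishes at every solution. Second, for $n\ge2$, no square reformulation built from function values is both a homeomorphism and differentiable with nonsingular Jacobian at the solution for all affine problems with $L^2/\rho\le10^6n^2$.

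**Key words.** Generalized complementarity problem, merit function, degenerate solution, stationary point, global error bound, uniform P-function.

**AMS subject classifications.** 90C33, 90C30, 65H10.

## 1 Introduction

Given $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(F,G)$ asks for a point $x^*$ with
$$F(x^*)\ge0,\qquad G(x^*)\ge0,\qquad F(x^*)^TG(x^*)=0 .$$
The case $G(x)\equiv x$ is the nonlinear complementarity problem NCP$(F)$. A solution is *degenerate* if $F_i(x^*)=G_i(x^*)=0$ for some $i$.

Kanzow and Fukushima [9] studied the merit function $\frac12\sum_i\varphi(F_i(x),G_i(x))^2$, where $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ is Fischer's function [5]. Their central hypothesis is that, for some $\rho>0$,
$$\max_i\,[F_i(x)-F_i(y)]\,[G_i(x)-G_i(y)]\ge\rho\|x-y\|^2\quad\text{for all }x,y. \tag{1}$$
For continuously differentiable Lipschitz data satisfying (1), the solution is the only stationary point of their function, and its square root is a global error bound. For $C^2$ data the Hessian is positive definite at a nondegenerate solution. At a degenerate solution it need not exist.

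This restriction is usually regarded as unavoidable. Suppose that $\Theta:\mathbb R^{2n}\to\mathbb R^n$ is differentiable and vanishes on all complementary pairs. At a degenerate pair its derivative vanishes in more than $n$ independent directions. Hence $\Theta(F(x),G(x))$ has a singular Jacobian at every degenerate solution; see [4, Section 9.1]. This affects smooth reformulations such as Mangasarian's [10]. Later work has therefore used nonsmooth equations [4], methods for singular equations [8], or a switch to a reduced smooth system once the active indices have been identified [2, 3].

The argument just given assumes that the outer function $\Theta$ is differentiable. An algorithm, however, sees only the composition. We ask what is possible when only the composition has to be smooth, and obtain three answers.

* If $F,G$ are $C^k$ and $L$-Lipschitz, satisfy (1), and an upper bound on $L^2/\rho$ is known, then strict complementarity can be dropped. We give a $C^k$ square system with nonsingular Jacobian at the solution. Its sum of squares has no other stationary point and provides global error bounds (Theorems 4.1, 4.2 and 5.1).
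* No local construction achieves this for all values of $L^2/\rho$ at once, even if it may use derivatives of every order. If its merit functions are twice differentiable and free of spurious stationary points, their Hessians vanish at all solutions, including the nondegenerate ones (Theorem 6.6).
* For $n\ge2$, a smooth square reformulation built from function values and having bounded level sets cannot have everywhere nonsingular Jacobians on all affine problems with $L^2/\rho\le10^6n^2$ (Theorem 7.1).

Section 2 collects preliminary facts, and Section 3 defines the new merit function. Sections 4 and 5 establish its properties. Sections 6 and 7 prove the two obstructions, and Section 8 discusses the scope of the results.

*Notation.* We write $I=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the unit vectors. Let
$$C=\{(a,b)\in\mathbb R^2: a\ge0,\ b\ge0,\ ab=0\}.$$
A point $z\in(\mathbb R^2)^n$ has components $z_i=(a_i,b_i)$, and $\nu(z)=\max_i|\min\{a_i,b_i\}|$ is its natural residual. For a given problem, $z(x)$ has components $(F_i(x),G_i(x))$.

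## 2 Mathematical Background

**2.1 Definition.** The pair $(F,G)$ satisfies *Assumption (A)* if $F$ and $G$ are continuously differentiable, are Lipschitz with constant $L$, and satisfy (1). We then put $\kappa=L^2/\rho\ge1$. □

Under (A), let $i$ attain the maximum in (1) for $x\ne y$. Then
$$F_i(x)-F_i(y)\ \text{ and }\ G_i(x)-G_i(y)\ \text{ have the same sign and absolute values at least }\tfrac\rho L\|x-y\|. \tag{2}$$

**2.2 Lemma.** *Under (A), GCP$(F,G)$ has a unique solution $x^*$, and*
$$\frac{\rho}{2L}\|x-x^*\|\le\nu(z(x))\le L\|x-x^*\|\quad\text{for all }x.$$

PROOF. By (2), $G$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so $G$ is a homeomorphism. Theorem 5.3 of [9] gives a unique solution whenever (1) holds, $F$ is continuous and $G$ is a Lipschitz homeomorphism. The upper bound is [9, Lemma 7.3]. The lower bound follows from (1) and [9, Lemma 7.5], which bounds each product in (1), for $y=x^*$, by $2L\,\nu(z(x))\|x-x^*\|$. □

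Let $S\subset\mathbb R^2$ be the segment joining $(1,0)$ and $(0,1)$, and let $S_\delta$ be the convex set of points at distance at most $\delta$ from $S$.

**2.3 Lemma.** *Assume (A). Let $J$ be the matrix with rows $p_{i1}\nabla F_i(x)^T+p_{i2}\nabla G_i(x)^T$, where $p_i\in S_{1/(4\kappa)}$ for all $i\in I$. Then all singular values of $J$ are at least $\rho/(2L)$.*

PROOF. Let $\|h\|=1$. Passing to the limit in (1) gives an index $i$ for which $\alpha=\nabla F_i(x)^Th$ and $\beta=\nabla G_i(x)^Th$ satisfy $\alpha\beta\ge\rho$. These numbers have the same sign and absolute values in $[\rho/L,L]$. Hence
$$|(Jh)_i|\ge\frac\rho L-\frac{\sqrt2L}{4\kappa}\ge\frac{\rho}{2L}. \qquad\square$$

## 3 A Coupled Merit Function

Fix a parameter $\lambda\ge1$ and put
$$\eta=\frac1{8\lambda},\qquad K=10\lambda,\qquad\varepsilon=\frac1{6400\,n\lambda^3}.$$
With the abbreviation $\ell=b-\eta a$, define
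$$f_0(a,b)=\min\{a,\max\{b,\varepsilon\ell\}\},\qquad g_0(a,b)=\min\{a,\max\{b,\varepsilon\ell,\ell+K\}\}.$$
The function $f_0$ is positively homogeneous and will measure the size of the residual. The function $g_0$ equals $a$ on a large neighbourhood of the origin, so it has no corner there. We shall apply $g_0$ at the scale measured by $f_0$.

**3.1 Lemma.** *The following statements hold on $\mathbb R^2$.*

*(a) $\frac\varepsilon2|\min\{a,b\}|\le|f_0|\le|\min\{a,b\}|$.*

*(b) $f_0\le g_0\le f_0+K$.*

*(c) If $f_0>0$, then $\varepsilon\ell<b$.*

*(d) If $f_0\le-\frac12$, then $g_0=f_0$.*

PROOF. (a) If $a\le b$, then $f_0=a$. If $0\le b<a$, then $\varepsilon\ell\le b$ and $f_0=b$. If $b<a$ and $b<0$, then $\ell\le(1-\eta)b\le b/2$, so $b\le f_0\le\varepsilon b/2$.

(b) The left inequality is clear. If $a\ge0$ or $\ell\le0$, then $\ell\le\max\{b,\varepsilon\ell\}$, which gives the right one. Otherwise $a<0<\ell$ and $f_0=g_0=a$.

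(c) By the cases in (a), $f_0>0$ forces $a,b>0$. Then $\ell<b$, and so $\varepsilon\ell<b$.

(d) If $f_0=a$, use $f_0\le g_0\le a$. Otherwise $\varepsilon\ell\le-\frac12$. Then $(1-\varepsilon)\ell\le-K$, that is, $\ell+K\le\varepsilon\ell$. □

Let $\omega\ge0$ be an even $C^\infty$ function on $\mathbb R^2$ with integral one, supported in the disc of radius $\varepsilon$ about the origin. Put
$$f=f_0*\omega,\qquad g=g_0*\omega .$$
Smoothing by convolution is familiar from Chen and Mangasarian [1]. Since $\omega$ is even, $g(w)=g_0(w)$ whenever $g_0$ is affine on the $\varepsilon$-disc about $w$.

**3.2 Lemma.** *For every $w\in\mathbb R^2$ the following statements hold.*

*(a) $|f(w)-f_0(w)|\le\varepsilon$, $\ |f(w)-w^T\nabla f(w)|\le\varepsilon$, $\ \|\nabla f(w)\|\le1$, and $f(w)\le g(w)\le f(w)+K$.*

*(b) $\nabla g(w)=\tau p$ for some $\tau\in[\varepsilon,1]$ and $p\in S_\eta$.*

*(c) If $f(w)\ge1$, then $\nabla f(w),\nabla g(w)\in S_\eta$.*

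*(d) If $f(w)\le-1$, then $g=f$ near $w$.*

*(e) If $|f(w)|\le2$, then $g(w)\,[g(w)-w^T\nabla g(w)]\ge-4\varepsilon K^2$.*

PROOF. Outside finitely many lines, the affine functions $a$, $b$, $\varepsilon\ell$, $\ell+K$ take distinct values. Their gradients are
$$(1,0),\qquad(0,1),\qquad\varepsilon(-\eta,1),\qquad(-\eta,1).$$
Thus $f_0$ is 1-Lipschitz, $g_0$ is 2-Lipschitz, and (b) follows by averaging. Euler's identity for $f_0$ gives
$$f(w)-w^T\nabla f(w)=-\int y^T\nabla f_0(w-y)\,\omega(y)\,dy .$$
Together with Lemma 3.1(b), this proves (a).

On the $2\varepsilon$-disc about $w$, the function $f_0$ differs from $f(w)$ by at most $3\varepsilon$. In case (c), Lemma 3.1(c) shows that the piece $\varepsilon\ell$ is not used on this disc, and the other three gradients lie in $S_\eta$. In case (d), Lemma 3.1(d) gives $g_0=f_0$ on the disc.

For (e), let $\pi\in[0,1]$ be the $\omega$-measure of the set of $y$ for which $g_0$ uses the piece $\ell+K$ at $w-y$. The same computation as above gives
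$$|g(w)-w^T\nabla g(w)-K\pi|\le2\varepsilon .$$
Where this piece is used we have $\ell+K\ge\varepsilon\ell$, hence $\ell\ge-2K$ and $g_0\ge-2\varepsilon K$. So $\pi>0$ implies $g(w)\ge-2\varepsilon K-4\varepsilon\ge-3\varepsilon K$. Also $|g(w)|\le K+2$ by (a). The product in (e) is therefore at least
$$-3\varepsilon K^2-2\varepsilon(K+2)\ge-4\varepsilon K^2. \qquad\square$$

We next define a smooth substitute for $\max_i|f_0(z_i)|$, in the manner of a Luxemburg norm. Let $\xi(t)=0$ for $|t|\le1$ and $\xi(t)=\exp\bigl(1-1/(|t|-1)\bigr)$ for $|t|>1$. This function is even and $C^\infty$, has positive derivative on $(1,\infty)$, and satisfies $\xi(2)=1$.

**3.3 Lemma.** *For $z\notin C^n$, the equation*
$$\sum_{i\in I}\xi\bigl(f(z_i/s)\bigr)=1 \tag{3}$$
*has a unique solution $s=s(z)>0$, which is a $C^\infty$ function of $z$. Put $w_i=z_i/s$, and call $i$ active if $|f(w_i)|>1$. Then:*

*(a) Some index is active, and $|f(w_i)|\le2$ for all $i$.*

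*(b) $s/2\le\max_i|f_0(z_i)|\le3s$. Consequently $\varepsilon\nu(z)/6\le s\le2\nu(z)$.*

*(c) $\nabla_{z_i}s=\mu_i\nabla f(w_i)$ with $|\mu_i|\le2$. Here $\mu_i$ has the sign of $f(w_i)$ if $i$ is active, and $\mu_i=0$ otherwise.*

PROOF. By Lemmas 3.1(a) and 3.2(a), the left side of (3) exceeds $1$ for small $s$ and vanishes for large $s$. Its derivative with respect to $s$ is $-N/s$, where
$$N=\sum_i\xi'(f(w_i))\,w_i^T\nabla f(w_i)\ge\tfrac12\sum_i|\xi'(f(w_i))|$$
by Lemma 3.2(a). Thus $N>0$ at every root of (3). The root is therefore unique, and it is smooth by the implicit function theorem. That theorem also gives (c), with $\mu_i=\xi'(f(w_i))/N$.

Statement (a) follows from (3). It implies $1-\varepsilon\le\max_i|f_0(w_i)|\le2+\varepsilon$. Homogeneity of $f_0$ and Lemma 3.1(a) now give (b). □

**3.4 Definition.** Define $\Theta^\lambda:(\mathbb R^2)^n\to\mathbb R^n$ by $\Theta^\lambda=0$ on $C^n$ and
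$$\Theta^\lambda_i(z)=s(z)\,g\bigl(z_i/s(z)\bigr)\qquad(z\notin C^n,\ i\in I).$$
For GCP$(F,G)$, put
$$\Phi_\lambda(x)=\Theta^\lambda(z(x)),\qquad\Psi_\lambda(x)=\tfrac12\|\Phi_\lambda(x)\|^2. \qquad\square$$

## 4 Global Error Bounds and Stationary Points

**4.1 Theorem.** *Under (A), for every $\lambda\ge1$ and every $x$,*
$$\frac{\varepsilon\rho}{12L}\|x-x^*\|\le\|\Phi_\lambda(x)\|_\infty\le24\lambda L\|x-x^*\| .$$
*In particular, $\Psi_\lambda$ vanishes only at $x^*$ and has bounded level sets.*

PROOF. Let $x\ne x^*$. By Lemma 3.2(a),(d), we have $|g(w_i)|>1$ for active $i$, and $|g(w_i)|\le K+2\le12\lambda$ for all $i$. Hence $s\le\|\Phi_\lambda(x)\|_\infty\le12\lambda s$. Lemmas 2.2 and 3.3(b) give
$$\frac{\varepsilon\rho}{12L}\|x-x^*\|\le s\le2L\|x-x^*\|, \tag{4}$$
and the assertion follows. □

**4.2 Theorem.** *Assume (A) and $\lambda\ge\kappa$. Then, for all $x\neq x^*$,*
$$\|\nabla\Psi_\lambda(x)\|\ge\frac{\varepsilon^2\rho^2}{48L^2}\|x-x^*\| .$$
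*Thus $\Psi_\lambda$ has no stationary point other than the solution.*

PROOF. Let $d_i\in\mathbb R^2$ be the gradient of $\frac12\|\Theta^\lambda\|^2$ with respect to $z_i$, evaluated at $z(x)$. By Lemma 3.3(c),
$$d_i=s\bigl[g(w_i)\nabla g(w_i)+\Lambda\mu_i\nabla f(w_i)\bigr],\qquad\Lambda=\sum_{j\in I}g(w_j)\bigl[g(w_j)-w_j^T\nabla g(w_j)\bigr].$$
Lemma 3.2(e) gives $\Lambda\ge-4n\varepsilon K^2=-\eta/2$. Therefore
$$\Lambda|\mu_i|\ge-\eta\qquad(i\in I). \tag{5}$$

We claim that $d_i=y_ip_i$ with $y_i\in\mathbb R$ and $p_i\in S_{2\eta}$, where $|y_i|\ge\varepsilon s/2$ for active $i$. There are three cases.

*The index $i$ is not active.* Then $\mu_i=0$, and Lemma 3.2(b) applies.

*We have $f(w_i)<-1$.* By Lemma 3.2(d) and $\mu_i<0$,
$$d_i=-s\bigl(|f(w_i)|+\Lambda|\mu_i|\bigr)\nabla g(w_i).$$
By (5), the expression in parentheses is at least $1-\eta\ge\frac12$. The claim follows from Lemma 3.2(b).

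*We have $f(w_i)>1$.* Then $g(w_i)>1$, $\mu_i>0$, and both gradients lie in $S_\eta$. If $\Lambda\ge0$, convexity of $S_\eta$ gives the claim with $y_i=s(g(w_i)+\Lambda\mu_i)\ge s$. If $\Lambda<0$, take $y_i=sg(w_i)\ge s$ and
$$p_i=\nabla g(w_i)+\frac{\Lambda\mu_i}{g(w_i)}\nabla f(w_i).$$
The last term has norm at most $\eta$ by (5), so $p_i\in S_{2\eta}$.

This proves the claim. By the chain rule, $\nabla\Psi_\lambda(x)=J^Ty$, where $J$ is formed from the $p_i$ as in Lemma 2.3. That lemma applies because $2\eta\le1/(4\kappa)$. Since some index is active, we get $\|\nabla\Psi_\lambda(x)\|\ge\varepsilon\rho s/(4L)$. Now use (4). □

The sign argument is modelled on that of [9, Theorem 3.3]. The new difficulty is the coupling term $\Lambda$. The small slope $\varepsilon$ was introduced to obtain its lower bound (5).

## 5 Degenerate Solutions

**5.1 Theorem.** *Assume (A) and $\lambda\ge\kappa$, and let $F,G$ be of class $C^k$ with $1\le k\le\infty$. On a neighbourhood of the solution $x^*$,*
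$$(\Phi_\lambda)_i=\begin{cases}F_i&\text{if }F_i(x^*)=0,\\ G_i&\text{if }F_i(x^*)>0.\end{cases} \tag{6}$$
*Consequently $\Phi_\lambda$ and $\Psi_\lambda$ are of class $C^k$ on $\mathbb R^n$, and $\Phi_\lambda'(x^*)$ is nonsingular. If $k\ge2$, all eigenvalues of $\nabla^2\Psi_\lambda(x^*)$ are at least $\rho^2/(4L^2)$.*

PROOF. Both sides of (6) vanish at $x^*$. Let $x\ne x^*$ be close to $x^*$, and write $z_i(x)=(a_i,b_i)$ and $z_i(x^*)=(a_i^*,b_i^*)$.

Choose $i$ as in (2) with $y=x^*$. We show that
$$|f_0(a_i,b_i)|\ge\tfrac\rho L\|x-x^*\|. \tag{7}$$
If $b_i^*>0$, then $a_i^*=0$ and $f_0=a$ near $z_i(x^*)$. If $a_i^*>0$, then $b_i^*=0$ and $\ell<0$ at $z_i(x^*)$, so $f_0=b$ near this point. If $a_i^*=b_i^*=0$, then $a_i$ and $b_i$ have the same sign. When they are positive, $f_0\ge\min\{a_i,b_i\}$, and when they are negative, $f_0\le a_i$. In each case (7) follows from (2).

By (7) and Lemma 3.3(b), $\|x-x^*\|\le3Ls/\rho$. Therefore
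$$|a_j-a_j^*|\le3\lambda s,\qquad|b_j-b_j^*|\le3\lambda s\qquad\text{for all }j\in I .$$
Also $s\to0$ as $x\to x^*$, by (4). Now consider the points $(a,b)$ of the $\varepsilon$-disc about $w_j=z_j(x)/s$.

* If $a_j^*=b_j^*=0$, then $|a|,|b|\le4\lambda$. Hence $\ell+K\ge5\lambda>a$, and $g_0=a$ on the disc.
* If $b_j^*>0$, then $a$ stays bounded while $b\to\infty$. So $g_0=a$ on the disc for $x$ close enough to $x^*$.
* If $a_j^*>0$, then $b$ stays bounded while $a\to\infty$ and $\ell\to-\infty$. So $g_0=b$ on the disc for $x$ close enough to $x^*$.

In each case $g(w_j)=g_0(w_j)$, which proves (6).

Away from $x^*$, smoothness follows from Lemma 3.3. By (6), Lemma 2.3 applies to $J=\Phi_\lambda'(x^*)$. For $k\ge2$ we have $\nabla^2\Psi_\lambda(x^*)=J^TJ$. □

Under (A), this gives the conclusion of [9, Corollary 4.3] without strict complementarity, for a function that is smooth on the whole space. For $C^2$ data, the classical Newton method for $\Phi_\lambda(x)=0$ is locally quadratically convergent. By Section 4, every descent method for $\Psi_\lambda$ whose accumulation points are stationary converges to $x^*$ from any starting point.

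Recognizing active indices by comparison with a residual is the idea of Facchinei, Fischer and Kanzow [3]. Daryina, Izmailov and Solodov [2] use it to pass to a reduced smooth system near a solution. Here the identification is built into a single smooth function, and Theorem 4.2 shows that the transition creates no stationary points. We know of no earlier merit function with these properties.

## 6 Merit Functions Without a Parameter

The function of [9] requires no knowledge of $\kappa$. We show that this advantage is incompatible with Theorem 5.1. It suffices to consider $G(x)\equiv x$.

Let $\mathcal P_n$ be the set of $C^\infty$ Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$ that satisfy (1) with $G(x)\equiv x$ for some modulus $\rho>0$. The Jacobians of such maps are P-matrices, and every affine map with a P-matrix belongs to $\mathcal P_n$. The set of P-matrices is connected, since it is star-shaped about the identity.

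**6.1 Definition.** A *merit scheme* assigns to each $F\in\mathcal P_n$ a continuous function $\Psi_F:\mathbb R^n\to[0,\infty)$ that vanishes at the solution of NCP$(F)$. It is called

(a) *local* if $\Psi_F(x)=\Psi_{\tilde F}(x)$ whenever $F$ and $\tilde F$ agree near $x$;

(b) *admissible* if, for every $F$, no point other than the solution is a local minimizer or a local maximizer of $\Psi_F$. □

Every formula in $x$, $F(x)$ and derivatives of $F$ at $x$ is local. No continuity with respect to $F$ is assumed. A scheme of differentiable functions whose only stationary points are the solutions is admissible.

For the rest of this section we fix a local admissible scheme. The solution cannot be a local maximizer of $\Psi_F$, because nearby points would then be minimizers. Hence the maximum of $\Psi_F$ over a compact set is attained on its boundary. The same holds for the minimum if the set does not contain the solution.

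We write $\chi$ for a $C^\infty$ cutoff function with values in $[0,1]$, equal to $1$ near the origin, supported in the open unit ball, and satisfying $\|\nabla\chi\|\le2$.

**6.2 Lemma.** *Let $F\in\mathcal P_n$ have modulus $\rho$, and let $B$ be a closed ball that does not contain its solution. Let $E$ be a $C^\infty$ map supported in the interior of $B$, with Lipschitz constant at most $\rho/2$. Then $F+E\in\mathcal P_n$, and*
$$\min_{\partial B}\Psi_F\le\Psi_{F+E}(y)\le\max_{\partial B}\Psi_F\qquad(y\in B).$$

PROOF. The map $F+E$ has modulus $\rho/2$ and the same solution as $F$. By locality, $\Psi_{F+E}=\Psi_F$ on $\partial B$. Both extrema of $\Psi_{F+E}$ over $B$ are attained there. □

The first consequence is that the scheme cannot make any use of derivatives.

**6.3 Theorem.** *For every local admissible scheme there is a function $\theta$ such that $\Psi_F(x)=\theta(F(x),x)$ for all $F\in\mathcal P_n$ and all $x$.*

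PROOF. Fix $x$ and $a\in\mathbb R^n$, and consider the maps in $\mathcal P_n$ with value $a$ at $x$. If $a$ and $x$ are complementary, all their merit functions vanish at $x$. Assume that they are not.

Let $F,\tilde F$ be two such maps with $\|\tilde F'(x)-F'(x)\|<\rho/6$, where $\rho$ is a modulus of $F$. Let $B$ be the ball of radius $\delta$ about $x$, and put
$$E(y)=\chi\bigl((y-x)/\delta\bigr)\,\bigl(\tilde F(y)-F(y)\bigr).$$
The Lipschitz constant of $E$ is at most $3\max_B\|\tilde F'-F'\|$, so Lemma 6.2 applies for small $\delta$. Since $F+E=\tilde F$ near $x$, the value $\Psi_{\tilde F}(x)$ lies between the extrema of $\Psi_F$ on $\partial B$. Letting $\delta\to0$ gives $\Psi_{\tilde F}(x)=\Psi_F(x)$.

Thus $\Psi_F(x)$ does not change when $F$ is replaced by its linearization at $x$, and for affine maps it is a locally constant function of the P-matrix. By connectedness it is constant. □

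**6.4 Lemma.** *Fix complementary vectors $a^*,x^*$ and a number $k>0$. Each of the following properties holds either for all $F\in\mathcal P_n$ with $F(x^*)=a^*$, or for none of them:*

*(a) $\Psi_F(x)=o(\|x-x^*\|^k)$ as $x\to x^*$;*

*(b) $\liminf_{x\to x^*}\Psi_F(x)/\|x-x^*\|^k>0$.*

PROOF. Let $F,\tilde F$ be two such maps with $\|\tilde F'(x^*)-F'(x^*)\|<\rho/8$, where $\rho$ is a modulus of $F$. If $\delta=\|y-x^*\|>0$ is small, then $\|\tilde F(y)-F(y)\|\le\rho\delta/8$. Hence
$$E(x)=\chi\bigl(2(x-y)/\delta\bigr)\,\bigl(\tilde F(y)-F(y)\bigr)$$
is $(\rho/2)$-Lipschitz. By Theorem 6.3, $\Psi_{\tilde F}(y)=\Psi_{F+E}(y)$. By Lemma 6.2, this value lies between two values of $\Psi_F$ at points whose distances from $x^*$ are in $[\delta/2,3\delta/2]$. So both properties pass from $F$ to $\tilde F$.

It follows that they pass in both directions between a map and its linearization at $x^*$. They also pass in both directions between an affine map and all sufficiently close ones, which have a common modulus. Connectedness of the P-matrices completes the proof. □

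We now restrict $\theta$ to one pair of variables, say the first. Fix $(a_j^*,x_j^*)\in C$ for $j\ge2$, and put
$$\vartheta(a,b)=\theta\bigl((a,a_2^*,\dots,a_n^*),(b,x_2^*,\dots,x_n^*)\bigr).$$
Then $\vartheta\ge0$, and $\vartheta=0$ on $C$.

For $p,q\in\mathbb R^2$, write $p<q$ if the inequality is strict in both coordinates. An *arc* from $p$ to $q$ is a curve $\{(\psi(t),t):p_2\le t\le q_2\}$ with these endpoints, where $\psi$ is $C^\infty$ and $\psi'>0$. We extend $\psi$ to $\mathbb R$ so that $\psi'>0$ everywhere and $\psi'=1$ outside a compact set, and put
$$F^\psi(x)=\bigl(\psi(x_1),\ x_2-x_2^*+a_2^*,\ \dots,\ x_n-x_n^*+a_n^*\bigr).$$
This map lies in $\mathcal P_n$, and $\vartheta(\psi(t),t)=\Psi_{F^\psi}(t,x_2^*,\dots,x_n^*)$. In particular, $\vartheta$ is continuous along arcs.

**6.5 Lemma.** *For $p<q$, the maximum of $\vartheta$ has the same value $M(p,q)$ on all arcs from $p$ to $q$.*

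PROOF. For $n=1$ the maximum is attained at an endpoint. Let $n\ge2$, write $x=(x_1,\hat x)$, and let $\psi,\tilde\psi$ describe two arcs. For $\delta>0$, put
$$H(x)=F^\psi(x)+\chi\bigl((\hat x-\hat x^*)/\delta\bigr)\bigl(\tilde\psi(x_1)-\psi(x_1)\bigr)e_1 .$$
Since $\tilde\psi-\psi$ is bounded, $H$ has a Lipschitz constant $L_\delta$. Also $\partial H_1/\partial x_1\ge c$ for some $c>0$.

We check that $H\in\mathcal P_n$. If an increment $h$ satisfies $\|\hat h\|\le c|h_1|/(2L_\delta)$, then the first product in (1) is at least $ch_1^2/2$. For the other increments, the largest of the remaining products is $\|\hat h\|_\infty^2$. In both cases we obtain a fixed positive multiple of $\|h\|^2$.

On the boundary of the cylinder $Z=[p_2,q_2]\times\{\|\hat x-\hat x^*\|\le\delta\}$ we have $H=F^\psi$. By Theorem 6.3,
$$\max_{p_2\le t\le q_2}\vartheta(\tilde\psi(t),t)\le\max_Z\Psi_H=\max_{\partial Z}\Psi_H\le\max_Z\Psi_{F^\psi}.$$
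As $\delta\to0$, the right side tends to the maximum of $\vartheta$ on the arc of $\psi$. Exchanging the two arcs gives equality. □

**6.6 Theorem.** *Let $n\ge1$, and let $k\ge2$ be an integer. Consider a local admissible scheme on $\mathcal P_n$ in which every $\Psi_F$ is $k$ times differentiable at the solution $x^*$ of NCP$(F)$. Then, for every $F\in\mathcal P_n$,*
$$\nabla^2\Psi_F(x^*)=0\qquad\text{and}\qquad\liminf_{x\to x^*}\frac{\Psi_F(x)}{\|x-x^*\|^k}=0 .$$

PROOF. *Step 1: consequences of Lemma 6.5.* Every $y$ with $p<y<q$ lies on an arc from $p$ to $q$. Hence
$$\vartheta(y)\le M(p,q)=\max\{M(p,y),M(y,q)\}. \tag{8}$$
For $c\in C$, continuity along the diagonal gives $M(c-(\delta,\delta),c+(\delta,\delta))\to0$ as $\delta\to0$. By (8), $\vartheta$ is therefore continuous at each point of $C$. By compactness, it is uniformly small near every compact subset of $C$.

*Step 2: comparison of degenerate and nondegenerate solutions.* Fix $u>0$. For $m\in\{1,2\}$, consider the functions
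$$\alpha^m(t)=\vartheta(mt,t),\qquad\beta(t)=\vartheta(t,u+t),\qquad\gamma(t)=\vartheta(u+t,t).$$
For each of them, a subscript $+$ denotes the maximum over $[0,t]$ and a subscript $-$ the maximum over $[-t,0]$. We claim that, for small $t>0$,
$$\alpha^m_+(t)\le\beta_+(mt),\qquad\beta_-(mt)\le\alpha_-^m(t), \tag{9}$$
$$\alpha^m_+(t)\le\gamma_+(t),\qquad\gamma_-(t)\le\alpha_-^m(t). \tag{10}$$

Let $q=(mt,u+mt)$ and $y=(\sigma,u+\sigma)$ with $\sigma\downarrow0$. The segment from $0$ to $y$ approaches $\{0\}\times[0,u]\subset C$, so $M(0,y)\to0$. Also $M(y,q)\le\beta_+(mt)$. By (8), $\vartheta\le\beta_+(mt)$ on the open box with corners $0$ and $q$. This box contains the open segment from $0$ to $(mt,t)$, which proves the first inequality in (9).

Next let $p=(-mt,-t)$ and $y=\sigma p$ with $\sigma\downarrow0$. Then $M(p,y)\le\alpha_-^m(t)$ and $M(y,(0,u))\to0$. So $\vartheta\le\alpha^m_-(t)$ on the open box with corners $p$ and $(0,u)$. This box contains the open segment from $(-mt,u-mt)$ to $(0,u)$, which proves the second inequality in (9). The same argument along the other axis gives (10).

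*Step 3: Taylor expansion.* Each of $\alpha^1,\alpha^2,\beta,\gamma$ is the merit function of an affine problem with positive diagonal matrix, restricted to a line through its solution. Each is therefore nonnegative, vanishes at $0$, and has a Taylor expansion of order $k$.

Suppose that the four Taylor polynomials are not all zero, and let $d$ be the lowest degree that occurs in any of them. Nonnegativity forces $d$ to be even. Let $\bar\alpha^1,\bar\alpha^2,\bar\beta,\bar\gamma\ge0$ be the coefficients of $t^d$. Then $\beta_\pm(t)=\bar\beta t^d+o(t^d)$, and likewise for the other functions. From (9) and (10) we obtain
$$m^d\bar\beta=\bar\alpha^m=\bar\gamma\qquad(m=1,2).$$
So all four coefficients vanish, a contradiction. Hence the four functions are $o(|t|^k)$.

*Step 4: conclusion.* Let $a^*,x^*$ be any complementary vectors, and put $F^0(x)=x-x^*+a^*$. The number $u$, the fixed pairs and the distinguished index were arbitrary. Thus Step 3 gives
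$$\Psi_{F^0}(x^*+te_i)=o(|t|^k)\qquad(i\in I).$$
In particular, property (b) of Lemma 6.4 fails for $F^0$. Moreover, $\nabla^2\Psi_{F^0}(x^*)$ is positive semidefinite with zero diagonal, so it is zero. Hence $F^0$ has property (a) with exponent $2$. Lemma 6.4 transfers both conclusions to every $F\in\mathcal P_n$ with $F(x^*)=a^*$. □

The exponent in Theorem 6.6 is sharp. For every real $p>k$, the function
$$\sum_{i\in I}|\varphi(F_i(x),x_i)|^p$$
is of class $C^k$. Since $-\nabla\varphi$ is a nonzero nonnegative vector away from the origin, Lemma 2.3 shows that the solution is its only stationary point. Since $|\varphi(a,b)|$ is comparable to $|\min\{a,b\}|$ by Tseng [12], Lemma 2.2 bounds the function below by a positive multiple of $\|x-x^*\|^p$.

Earlier nonexistence results, such as those in [6, 7], concern functions of two real variables. Theorem 6.6 assumes neither a separable form nor any regularity of an outer function. It shows that the lack of second derivatives in [9] is forced by the stationary point and error bound theorems of that paper.

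## 7 Singular Jacobians Away from the Solution

Theorem 4.2 says that $\Phi_\lambda'(x)^T\Phi_\lambda(x)\ne0$ for $x\ne x^*$. For $n=1$, together with Theorem 5.1, this makes $\Phi_\lambda'$ nonsingular everywhere. In higher dimensions this stronger property is impossible, even when a bound on $\kappa$ is known.

**7.1 Theorem.** *Let $n\ge2$, and let $\Theta:(\mathbb R^2)^n\to\mathbb R^n$ be any map that vanishes on $C^n$. Then there is an affine pair $(F,G)$ satisfying (A) with $\kappa\le10^6n^2$ for which $\Phi(x)=\Theta(z(x))$ lacks at least one of the following properties:*

*(a) $\Phi$ is a homeomorphism of $\mathbb R^n$ onto itself;*

*(b) $\Phi$ is differentiable at the solution, with nonsingular Jacobian.*

PROOF. Let $\mathcal W$ be the set of matrices whose diagonal entries lie in $[-\frac12,\frac12]$ and whose off-diagonal entries lie in $[-10,10]$ and vanish outside one column. For $W\in\mathcal W$ and $q\in\mathbb R^n$, consider
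$$F(x)=x+Wx+q,\qquad G(x)=x-Wx-q .$$
For an increment $h$, the $l$th product in (1) is $h_l^2-(Wh)_l^2$. Let $j$ be the exceptional column. If $|h_j|\ge\|h\|_\infty/40$, the $j$th product is at least $3\|h\|_\infty^2/6400$. Otherwise an index $l$ with $|h_l|=\|h\|_\infty$ gives at least $7\|h\|_\infty^2/16$. So (A) holds with $\rho=3/(6400n)$ and $L=12\sqrt n$, and then $\kappa\le10^6n^2$.

Suppose that (a) and (b) hold for all these problems. Let $T(c,t)$ be the value of $\Theta$ at the point with components $(c_i+t_i,c_i-t_i)$. Then
$$\Phi_{W,q}(x)=T(x,Wx+q),$$
and $T(c,t)=0$ whenever $c_i=|t_i|$ for all $i$.

*Step 1: the fibres of $T$.* Fix $y\in\mathbb R^n$. Since $\Phi_{0,t}$ is bijective, each $t$ determines a unique $c(t)$ with $T(c(t),t)=y$. We claim that
$$|c_i(t)-c_i(t')|\le2|t_i-t_i'|+\tfrac1{10}\|t-t'\|_\infty\qquad(i\in I). \tag{11}$$
If this fails, then $W=(t-t')e_i^T/(c_i(t)-c_i(t'))$ lies in $\mathcal W$. With $q=t-Wc(t)$, the map $\Phi_{W,q}$ takes the value $y$ at the distinct points $c(t)$ and $c(t')$. This contradicts (a). In particular, $c$ is continuous.

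*Step 2: the Jacobians at the origin.* For $q=0$ the solution is $0$. Put $A(W)=\Phi_{W,0}'(0)$. After multiplying $\Theta$ by a fixed nonsingular matrix, we may assume that $A(0)$ is the identity. The vector $A(W)h$ is the directional derivative of $T$ at the origin along $(h,Wh)$, so it depends only on $h$ and $Wh$.

Fix $i$, choose $j\ne i$, and put $D=\frac12e_ie_i^T$ and $U=3e_ie_j^T$. The matrices $D$, $\pm U$ and $D\pm U$ lie in $\mathcal W$. The matrix $D\pm U$ agrees with $\pm U$ on $e_j$, agrees with $D$ on $e_i$, and annihilates $e_j\mp6e_i$. Therefore
$$e_j\mp6e_i=A(D\pm U)(e_j\mp6e_i)=A(\pm U)e_j\mp6A(D)e_i .$$
Also $A(\pm U)e_l=e_l$ for $l\ne j$. With $d=6(A(D)e_i-e_i)$, we conclude that
$$A(\pm U)h=h\pm h_jd\qquad\text{for all }h .$$
Choose $\sigma\in\{1,-1\}$ with $\sigma d_i\ge0$, and put $W_i=\sigma U$. Let $e=(1,\dots,1)^T$ and $h=A(W_i)^{-1}e$. Then
$$h_i=1-\sigma d_ih_j. \tag{12}$$

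*Step 3: a nonzero fibre meets $C^n$.* Apply Step 1 with $y=\tau e$, where $\tau\downarrow0$. By (a) and (b), each $\Phi_{W,0}^{-1}$ is differentiable at $0$ with derivative $A(W)^{-1}$. Hence
$$c(0)=\tau e+o(\tau),\qquad x^i:=\Phi_{W_i,0}^{-1}(\tau e)=\tau h+o(\tau).$$
Put $t^i=W_ix^i=3\sigma x^i_je_i$, so that $c(t^i)=x^i$. Inequality (11), applied to the component $j$ at the points $t^i$ and $0$, gives $|h_j-1|\le0.3|h_j|$. Thus $10/13\le h_j\le10/7$, and (12) gives $h_i\le1$.

We do this for each $i\in I$ and then fix $\tau>0$ so small that, for all $i$,
$$c_i(0)\ge0.5\,\tau,\qquad c_i(t^i)\le1.5\,\tau,\qquad2\tau\le|t^i_i|\le4.5\,\tau .$$
Let $Q$ be the box of all $t$ with $t_i$ between $0$ and $t_i^i$ for every $i$. By (11), points $t\in Q$ satisfy
$$c_i(t)-|t_i|\ge0.5\tau-0.45\tau>0\qquad\text{if }t_i=0,$$
$$c_i(t)-|t_i|\le1.5\tau+0.45\tau-2\tau<0\qquad\text{if }t_i=t_i^i .$$
The Poincaré–Miranda theorem gives a point $t\in Q$ with $c_i(t)=|t_i|$ for all $i$. Then $\tau e=T(c(t),t)=0$, a contradiction. □

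A continuously differentiable map of $\mathbb R^n$ with everywhere nonsingular Jacobian and with bounded level sets of its norm is a homeomorphism [11, Section 5.3]. Theorem 7.1 therefore yields the third statement in the introduction. It also has the following consequence for our construction.

**7.2 Corollary.** *If $n\ge2$ and $\lambda\ge10^6n^2$, there is an affine problem with $\kappa\le\lambda$ for which $\Phi_\lambda'$ is singular at some point. This point is neither the solution nor a stationary point of $\Psi_\lambda$.*

PROOF. Combine the preceding remark with Theorems 4.1, 4.2, 5.1 and 7.1. □

## 8 Final Remarks

For smooth Lipschitz data satisfying (1), a bound on $L^2/\rho$ permits a smooth merit function with a single stationary point and a positive definite Hessian there. No local construction has these properties for all values of $L^2/\rho$ at once. In the setting of Corollary 7.2, singular Jacobians can be moved away from the solution, but they cannot be removed.

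We make no claim of practical efficiency for $\Psi_\lambda$. Its evaluation requires solving the scalar equation (3), and the constants in Section 4 are worse than those of [9] by powers of $n$ and $\lambda$. The neighbourhood on which (6) holds depends on the problem and can be small when the solution is nearly degenerate.

The proof of Lemma 6.5 uses P-functions that are not monotone. For $n\ge2$, we have not decided whether Theorem 6.6 holds for schemes that are admissible only on strongly monotone problems.
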